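\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\all}{[1:J]}
\newcommand{\Rs}[1]{R_{\mathrm{s},#1}}
\newcommand{\Rw}[1]{R_{\mathrm{w},#1}}
\newcommand{\Cind}{\mathcal{C}_{\mathrm{ind}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Three Entities Can Beat Time Sharing in\\ Key Agreement with a Noisy Identifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several entities enroll the same noisy identifier to obtain mutually independent and jointly secret keys, and each decoder reads only its own helper data. We ask whether they can obtain more key in total than by dividing the cells of the identifier among themselves, i.e., by time sharing. If all measurements are conditionally independent uses of one channel, then two entities cannot, and $J\geq2$ entities gain at most a factor $J/2$, which is best possible. Three entities can gain. We find their secret-key capacity region for identical erasure channels acting on uniform cells with an even number of bits. We also prove a strict gain for Gaussian identifiers at every signal-to-noise ratio, and for unbiased binary identifiers measured through sufficiently noisy binary symmetric channels, where the known single-letter inner bound is strictly suboptimal. We further consider any number of entities with unequal erasure probabilities and correlated encoder and decoder erasures. For suitable large cell sizes, a linear program gives the sum capacity to within one bit per entity, and exactly if each decoder observes the erasure pattern of its encoder. If the helper data must be mutually independent, we obtain bounds of the same precision on the entire key-leakage-storage region.
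\end{abstract}

\section{Introduction}
A fingerprint or a physical unclonable function (PUF) can supply a secret key whenever the key is needed. Since two readings of such an identifier differ, an encoder publishes \emph{helper data} at enrollment, and a decoder combines them with a later reading to recover the key. This is an instance of source-model key agreement \cite{AC,Maurer}. The trade-off with the information leaked about the identifier is studied in \cite{IW}, and a hidden identifier, of which the encoder also has only a noisy reading, is treated in \cite{GK}.

One identifier often has to serve several applications. In the \emph{multi-entity} model of G\"unl\"u \cite{Gunlu}, each of $J$ entities has its own encoder, decoder, and measurements. The keys must be mutually independent and jointly independent of all helper data, and no decoder may use the helper data of another entity. The obvious solution is \emph{time sharing}: every entity receives its own segment of the identifier. If the entities have the same hardware, they then divide among themselves the key that one entity could have obtained alone.

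Is this the best that they can do? Each additional enrollment is a fresh look at the identifier, but it also publishes more helper data, and the decoders cannot cooperate to exploit it. We show that the answer changes between two and three entities.

\subsection{Related Work and Motivation}
Reuse of an identifier that all encoders observe without noise is studied in \cite{LHP}, and the effect of linear dependencies among the parity checks of several biometric systems is analyzed in \cite{WRDI}. Two noisy enrollments through the same channel can each have the full key rate if the keys need not be independent \cite{KGW}. Kusters and Willems \cite{KW} require independent keys. For their model of a static random access memory (SRAM) PUF, the largest total rate is the mutual information between all enrollment measurements and one decoder measurement. This gain over a single enrollment is obtained with decoders that read all earlier helper data. A decoder that reads the messages of both encoders is also used in the two-key model of \cite{SSA}.

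For the multi-entity model, \cite[Theorem~1]{Gunlu} gives an inner bound with key rates
\begin{align}
\Rs{j}\leq I(U_j;Y_j)-I(U_j;U_{\all\setminus\{j\}}) \label{eq:old}
\end{align}
where $U_j$ is the output of a test channel applied to one symbol of the $j$-th encoder measurement and $Y_j$ is the $j$-th decoder measurement. The outer bound \cite[Lemma~1]{Gunlu} applies to certain degraded and less-noisy channels and bounds each key separately. Thus, it does not measure how the entities compete for the identifier. To our knowledge, the optimality of time sharing in this model has not been examined.

Our proofs use several known ideas. The inner bound uses random binning as in \cite{SW,YAG,Gunlu}. The converse for $J$ entities follows Sato \cite{Sato} in replacing separate decoders with one observer whose joint distribution with the rest of the system is chosen adversarially. It is combined with the derivative formula behind extrinsic information transfer functions \cite{AKtB}. For identical channels, one encoder measurement can stand in for a decoder measurement, as noted in \cite{KGW,Gunlu}, and we use this to apply the converse arguments of \cite{AC,Maurer,CN}. Maximum distance separable (MDS) codes are used in \cite{KAV} for the different task of agreeing on one common key. Our Gaussian and binary constructions use tight frames, which also appear as optimal signature sets for multiple access \cite{RM}.

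\subsection{Models for Identifier Outputs}
The cells of the identifier are independent and identically distributed (i.i.d.), and the eavesdropper observes only the helper data. We consider two classes of measurements. In the first, all measurements are conditionally independent outputs of one channel; this is the model used for SRAM and ring oscillator PUFs in \cite[Section~IV]{Gunlu}. In the second, a cell is a word of $L$ uniform bits that is either read correctly or lost, which idealizes an occluded patch of an image or an unreadable memory word. Here the entities may have different hardware, and the losses at an encoder and its decoder may be correlated.

\subsection{Summary of Contributions}
\begin{itemize}
\item For erasure identifiers with $J$ entities and suitable large $L$, we determine the sum capacity up to at most one bit per entity. The gap is zero if each decoder observes the erasure pattern of its encoder. For mutually independent helper data, we bound the key-leakage-storage region with the same precision.
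\item For equal and independent erasure channels, the sum capacity per identifier bit approaches that of a \emph{noiseless} enrollment as $L$ and then $J$ grow. We find the deficit, of order $J^{-1/2}$, with its constant.
\item For identical channels, time sharing is optimal for two entities. For $J\geq2$, the supremum of the gain over all sources and channels is exactly $J/2$.
\item For three entities with identical erasure channels and even $L$, we find the secret-key capacity region, with no constraint on the helper data beyond secrecy.
\item Three entities beat time sharing for Gaussian identifiers and for unbiased bits measured through very noisy binary symmetric channels (BSCs). In the latter case, (\ref{eq:old}) is not tight. We do not determine the capacity for these two models.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} defines the problem. Sections~\ref{sec:erasure} and~\ref{sec:identical} state the results for erasure identifiers and identical channels, respectively. Section~\ref{sec:lemmas} proves two lemmas, Sections~\ref{sec:proof12}--\ref{sec:proof5} prove the theorems, and Section~\ref{sec:conclusion} lists what remains open.

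\subsection{Notation}
We write $\all=\{1,\ldots,J\}$, $X^n=(X_1,\ldots,X_n)$, $U_\B=(U_j:j\in\B)$, and $[x]^+=\max\{x,0\}$. For $a\in\mathbb{R}^J$, let $a(\B)=\sum_{j\in\B}a_j$. The total correlation is
\begin{align*}
T(U_\B)=\sum_{j\in\B}H(U_j)-H(U_\B)
\end{align*}
i.e., the divergence of the joint distribution from the product of its marginals. Logarithms are binary. The standard normal density and tail probability are $\varphi(\cdot)$ and $Q(\cdot)$.

\section{Multi-Entity Key Agreement Model}\label{sec:model}
The hidden source $X^n$ is i.i.d. according to $P_X$. Entity $j$ measures it through a memoryless broadcast channel $P_{\Xt_jY_j|X}$, and the channels of different entities are conditionally independent given $X^n$. Alphabets are finite, except in the Gaussian part of Theorem~\ref{th:frames}. Encoder $j$ maps $\Xt_j^n$, and possibly independent local randomness, to a pair $M_j=(S_j,W_j)$ of a key and helper data. Decoder $j$ forms an estimate $\hat S_j$ from $(W_j,Y_j^n)$. We use the generated-secret model of \cite[Definition~1]{Gunlu}.

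\begin{definition}
A nonnegative tuple $(\Rs{\all},R_\ell,\Rw{\all})$ is \emph{achievable} if for every $\delta>0$ there are a blocklength $n$ and a code such that, for all $j\in\all$ and $\B\subseteq\all$,
\begin{alignat}{2}
&\Pr[S_{\all}\neq\hat S_{\all}]\leq\delta &&\qquad\text{(reliability)}\label{eq:rel}\\
&n(\Rs{j}-\delta)\leq H(S_j)\leq\log|\mathcal{S}_j|\leq n(\Rs{j}+\delta)&&\qquad\text{(key uniformity)}\label{eq:unif}\\
&I(S_\B;S_{\B^c})\leq\delta&&\qquad\text{(key independence)}\label{eq:ind}\\
&I(S_{\all};W_{\all})\leq\delta&&\qquad\text{(strong secrecy)}\label{eq:sec}\\
&I(X^n;W_{\all})\leq n(R_\ell+\delta)&&\qquad\text{(privacy)}\label{eq:priv}\\
&\log|\mathcal{W}_j|\leq n(\Rw{j}+\delta)&&\qquad\text{(storage).}\label{eq:stor}
\end{alignat}
The closure of the set of achievable tuples is $\mathcal{C}$. Its projection onto the key rates is the \emph{secret-key capacity region}, and the supremum of $\sum_j\Rs{j}$ over it is the \emph{sum capacity} $C_J$. The region $\Cind\subseteq\mathcal{C}$ is defined by adding the constraint
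\begin{align}
T(W_{\all})\leq\delta\qquad\text{(helper data independence).}\label{eq:wind}
\end{align}
\end{definition}

Constraint (\ref{eq:wind}) extends the storage independence constraint of \cite[Definition~2]{Gunlu} to $J$ entities. It says that the public records look as if they came from $J$ unrelated identifiers. We stress that $C_J$ is defined without it.

\begin{definition}
The entities have \emph{identical channels} if $P_{\Xt_jY_j|X}(\tilde x,y|x)=P_{\Xt|X}(\tilde x|x)P_{\Xt|X}(y|x)$ for all $j$ and one channel $P_{\Xt|X}$.
\end{definition}

For identical channels, one entity achieves $C_1=I(\Xt_1;Y_1)$ \cite{AC,Maurer}, and time sharing achieves all key rates with $\sum_j\Rs{j}\leq C_1$.

\begin{definition}
An \emph{erasure identifier} has $X$ uniform on $\{0,1\}^L$. Entity $j$ has a mask $E_j\in\{0,1\}$ and a finite decoder state $D_j$, which determines a second mask $F_j\in\{0,1\}$. Each pair $(E_j,D_j)$ has an arbitrary distribution, and these pairs and $X$ are mutually independent. With $\mathsf{e}$ denoting an erasure,
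\begin{align*}
\Xt_j=\begin{cases}X,&E_j=1\\ \mathsf{e},&E_j=0\end{cases}
\qquad\qquad
Y_j=\begin{cases}(D_j,X),&F_j=1\\ (D_j,\mathsf{e}),&F_j=0.\end{cases}
\end{align*}
We write $p_j=\Pr[E_j=1]>0$ and $q_j=\Pr[F_j=1|E_j=1]$. The random set of encoders that read a cell is $A=\{j:E_j=1\}$.
\end{definition}

Two cases are of particular interest. For \emph{separate erasure channels}, $D_j=F_j$ is independent of $E_j$. For \emph{known masks}, $E_j$ is a function of $D_j$. The latter holds, e.g., if $E_j$ describes permanent defects of the reader of entity $j$, which its decoder can tell apart from transient losses. In neither case are the masks given to the eavesdropper or to other entities.

\section{Bounds for Erasure Identifiers}\label{sec:erasure}
For a function $\lambda$ from the subsets of $\all$ to $[0,1]$, let $t_j(\lambda)=\Ex[\lambda(A)\,|\,j\in A]$. Define the linear program
\begin{align}
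\beta=\min\big\{\Ex[\lambda(A)]\;:\;t_j(\lambda)\geq q_j\text{ for all }j\in\all\big\}.\label{eq:beta}
\end{align}
Thus, $\beta$ is the smallest fraction of all cells that contains, for every $j$, a fraction $q_j$ of the cells read by encoder $j$.

Our codes split a cell into field elements. Let $d$ be the least common multiple of the absolute values of the nonzero determinants of $J\times J$ matrices with entries in $\{0,1\}$. Call $L$ \emph{admissible} if $L=dr$ for an integer $r$ with $2^r\geq Jd$. This condition depends only on $J$.

\begin{theorem}[Sum Capacity]\label{th:sum}
For an erasure identifier with admissible $L$,
\begin{align}
\beta L+\sum_{j=1}^JI(E_j;D_j)\;\leq\; C_J\;\leq\;\beta L+\sum_{j=1}^JH(E_j).\label{eq:sum}
\end{align}
The bounds differ by at most $J$ bits and are equal for known masks. The upper bound holds for every $L$, and the lower bound is achieved by codes that also satisfy (\ref{eq:wind}).
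\end{theorem}

The entities can ignore fewer than $d$ bits of a large cell to make its size admissible. Hence $C_J/L\to\beta$ as $L\to\infty$ for fixed mask distributions.

\begin{corollary}\label{cor:sym}
Suppose $p_j=p$ and $q_j=q$ for all $j$, where $0<p,q<1$, and let $K$ be binomial with parameters $(J,p)$. Then
\begin{align}
\beta=\max_{k\in\all}\frac{Jpq-\Ex[K-k]^+}{k}.\label{eq:sym}
\end{align}
We have $\beta>pq$ if and only if $q>p^{J-1}$. Furthermore, as $J\to\infty$,
\begin{align}
\beta=q-(1+o(1))\sqrt{\frac{1-p}{Jp}}\;\varphi\big(Q^{-1}(q)\big).\label{eq:clt}
\end{align}
\end{corollary}

The scheme behind (\ref{eq:sym}) encodes every cell with an MDS code of length $J$ and dimension $k$. Entity $j$ keeps only the $j$-th code symbol of the cells that it reads, which is worth $pqL/k$ key bits. Any $k$ code symbols are independent, so the entities interfere only on cells read by more than $k$ of them. For separate erasure channels, time sharing gives $pqL$, whereas $qL=I(X;Y_1)$ is the capacity of one entity with a noiseless encoder. By (\ref{eq:clt}), many entities together recover almost all of the key lost to enrollment noise, without sharing helper data.

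\begin{example}
For $p=q=1/2$ and $J=1,2,3,5,9$, we obtain $\beta=\frac14,\frac14,\frac{5}{16},\frac{11}{32},\frac{193}{512}$, respectively. The limit is $\frac12$.
\end{example}

\begin{remark}\label{rem:undetected}
The terminals need not know which cells are lost. Suppose every $\mathsf{e}$ is replaced with an independent uniform word and $D_j$ is not observed, so that each measurement is the output of a $2^L$-ary symmetric channel. Then $|C_J-\beta L|\leq J$ for admissible $L$; see Section~\ref{sec:corproof}.
\end{remark}

We next include the individual key rates, privacy, and storage. For $a\in[0,\infty)^J$ and $\B\subseteq\all$, define
\begin{align}
\Phi_\B(a)=\Ex\big[\min\{a(A\cap\B),1\}\big]-\sum_{j\in\B}a_jp_j(1-q_j).\label{eq:Phi}
\end{align}
For $c\in\mathbb{R}^J$, let $\mathcal{R}(c)$ be the union over $a\in[0,1]^J$ of the nonnegative tuples with
\begin{alignat}{2}
\sum_{j\in\B}\Rs{j}&\leq L\Phi_\B(a)+c(\B),&&\qquad\forall\B\subseteq\all\label{eq:Rkey}\\
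\Rw{j}&\geq La_jp_j(1-q_j),&&\qquad\forall j\in\all\label{eq:Rstor}\\
R_\ell&\geq\sum_{j=1}^J\big[La_jp_j(1-q_j)-c_j\big]^+.\label{eq:Rleak}
\end{alignat}

\begin{theorem}[Region with Independent Helper Data]\label{th:region}
Let $c^-_j=I(E_j;D_j)$ and $c^+_j=H(E_j)$. For an erasure identifier with admissible $L$,
\begin{align*}
\mathcal{R}(c^-)\subseteq\Cind\subseteq\mathcal{R}(c^+).
\end{align*}
In particular, $\Cind=\mathcal{R}(c^+)$ for known masks. The outer bound holds for every $L$.
\end{theorem}

\section{Bounds for Identical Channels}\label{sec:identical}
We now return to the comparison with time sharing for entities that have identical channels.

\begin{theorem}[Two Entities and the Largest Gain]\label{th:pair}
For identical channels, achievable key rates satisfy $\Rs{i}+\Rs{j}\leq C_1$ for all $i\neq j$. Hence time sharing achieves the secret-key capacity region for $J=2$, and
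\begin{align}
C_J\leq\frac{J}{2}\,C_1,\qquad J\geq2.\label{eq:half}
\end{align}
For each $J\geq 2$, no smaller factor is valid for all sources and channels.
\end{theorem}

For three entities with identical erasure channels, we close the gap in (\ref{eq:sum}) and find all key rates without assuming (\ref{eq:wind}).

\begin{theorem}[Capacity Region for Three Entities]\label{th:three}
Consider $J=3$, an even $L$, and separate erasure channels with $p_j=q_j=p\in(0,1)$, so that $C_1=p^2L$. The secret-key capacity region is the set of nonnegative triples such that, for all orderings $(i,j,k)$ of $(1,2,3)$,
\begin{align}
\Rs{i}+\Rs{j}&\leq C_1\label{eq:t1}\\
\Rs{i}+\frac{\Rs{j}+\Rs{k}}{2-p}&\leq C_1\label{eq:t2}\\
\Rs{1}+\Rs{2}+\Rs{3}&\leq\frac{3-p}{2}\,C_1.\label{eq:t3}
\end{align}
In particular, $C_3=\frac{3-p}{2}C_1>C_2=C_1$.
\end{theorem}

A binary cell cannot be split into code symbols. A gain is still possible if the entities project a block of cells onto different, nonorthogonal directions. The same holds for Gaussian cells.

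\begin{theorem}[Gaussian and Binary Identifiers]\label{th:frames}
Consider identical channels.
\begin{enumerate}
\item Let $X\sim\mathcal{N}(0,\rho)$, and let each measurement add independent $\mathcal{N}(0,1-\rho)$ noise, where $0<\rho<1$. Then $C_2=C_1=-\frac12\log(1-\rho^2)$, whereas
\begin{align}
C_3\geq C_1+\frac14\log\Big(1+\frac{\rho^2}{4(1+\rho)}\Big).\label{eq:gauss}
\end{align}
\item Let $X$ be a uniform bit, measured through BSCs with crossover probability $(1-\theta)/2$. Then
\begin{align}
\liminf_{\theta\downarrow0}\frac{C_3}{C_1}\geq\frac{29}{27},\qquad
\liminf_{\theta\downarrow0}\frac{C_{12}}{C_1}\geq\frac98.\label{eq:bsc}
\end{align}
For fixed $J$, the sum rates allowed by (\ref{eq:old}) are at most $(1+O(\theta^2))C_1$. Thus, for each $J\geq3$ and all sufficiently small $\theta>0$, the inner bound of \cite[Theorem~1]{Gunlu} is strictly suboptimal, even after taking its convex hull.
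\end{enumerate}
\end{theorem}

\section{Auxiliary Results}\label{sec:lemmas}
\subsection{An Inner Bound}
The following lemma is a standard application of random binning \cite{YAG}. We prove it to have strong secrecy, (\ref{eq:wind}), and the privacy bound for one code.

\begin{lemma}\label{lem:inner}
Fix $m\geq1$, let $U_j$ be a function of $\Xt_j^m$ for each $j$, and define
\begin{align}
\Psi(\B)=H(U_\B)-\sum_{j\in\B}H(U_j|Y_j^m)=\sum_{j\in\B}I(U_j;Y_j^m)-T(U_\B).\label{eq:Psi}
\end{align}
A nonnegative tuple is in $\Cind$ if $m\sum_{j\in\B}\Rs{j}\leq\Psi(\B)$ for all $\B\subseteq\{j:\Rs{j}>0\}$, and
\begin{align*}
m\Rw{j}\geq H(U_j|Y_j^m)\quad\forall j,\qquad
mR_\ell\geq\sum_{j=1}^J\big[H(U_j|Y_j^m)-H(U_j|X^m)\big]^+.
\end{align*}
In particular, if all increments $\Psi([1:j])-\Psi([1:j-1])$ are nonnegative, then the sum rate $\Psi(\all)/m$ is achievable.
\end{lemma}

\begin{IEEEproof}
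Entities with $\Rs{j}=0$ use a constant $M_j$, so assume that all key rates are positive. Fix a small $\eta>0$, let $n=mN$, and put
\begin{align*}
|\mathcal{S}_j|=\big\lceil2^{n(\Rs{j}-2\eta)}\big\rceil,\qquad
|\mathcal{W}_j|=\big\lceil2^{NH(U_j|Y_j^m)+n\eta}\big\rceil,\qquad
\nu_j=|\mathcal{S}_j||\mathcal{W}_j|.
\end{align*}
Assign to every sequence $u_j^N$ an independent uniform pair $(S_j,W_j)$. Decoder $j$ recovers $U_j^N$, and thus $S_j$, with vanishing average error probability \cite{SW}.

For a fixed assignment, let $\Delta=\sum_j\log\nu_j-H(M_{\all})$. This is the total correlation of the $2J$ indices plus the sum of their entropy deficits. It therefore bounds $\log|\mathcal{S}_j|-H(S_j)$ and the left sides of (\ref{eq:ind}), (\ref{eq:sec}), and (\ref{eq:wind}). Put $\xi_\B=P_{U_\B^N}(U_\B^N)\prod_{j\in\B}\nu_j$. Averaging over the assignment gives, for $0<s\leq1$,
\begin{align}
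\Ex[\Delta]\overset{(a)}{\leq}\Ex\Big[\log\Big(1+\sum_{\B\neq\emptyset}\xi_\B\Big)\Big]
\overset{(b)}{\leq}\frac{\log e}{s}\sum_{\B\neq\emptyset}\Ex[\xi_\B^s].\label{eq:Delta}
\end{align}
For $(a)$, write $\Delta$ as the mean of $\log(P_{M_{\all}}(M_{\all})\prod_j\nu_j)$, fix the observed sequences, and apply Jensen's inequality to the average over the assignment. A tuple of sequences that agrees with the observed one exactly for $j\in\B$ receives the same indices with probability $\prod_{j\notin\B}\nu_j^{-1}$, and such tuples have total probability at most $P_{U_\B^N}(U_\B^N)$. Step $(b)$ uses the subadditivity of $\ln(1+x)$ and $\ln(1+x)\leq x^s/s$. The rate conditions imply
\begin{align*}
\Ex[\xi_\B^s]\leq4^J\Big(2^{s(H(U_\B)-m\eta)}\,\Ex\big[P_{U_\B}(U_\B)^s\big]\Big)^N.
\end{align*}
The logarithm of the base is zero at $s=0$ and has derivative $-m\eta$ there. Hence $\Ex[\Delta]\to0$ for a small fixed $s$.

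The $W_j$ are conditionally independent given $X^n$, so $I(X^n;W_{\all})\leq\sum_j\Delta_j$, where $\Delta_j=\log|\mathcal{W}_j|-H(W_j|X^n)$. Every assignment has $\Delta_j\geq\gamma_j=[\log|\mathcal{W}_j|-NH(U_j|X^m)]^+$. The argument for $(a)$ also gives
\begin{align*}
\Ex[\Delta_j]\leq\Ex\big[\log\big(1+|\mathcal{W}_j|P_{U_j^N|X^n}(U_j^N|X^n)\big)\big]\leq\gamma_j+O(\sqrt N)
\end{align*}
since $\log(1+x)\leq1+[\log x]^+$ and the log-probability has variance $O(N)$. The error probability, $\Delta$, and the terms $(\Delta_j-\gamma_j)/n$ are nonnegative and have vanishing means, so one assignment makes all of them small. Letting $\eta\to0$ proves the first claim.

For the second, let $m\Rs{j}$ be the $j$-th increment. Since $\Psi$ is submodular, $m\Rs{j}\leq\Psi(\B\cap[1:j])-\Psi(\B\cap[1:j-1])$ for $j\in\B$, and these bounds sum to $\Psi(\B)$.
\end{IEEEproof}

\subsection{Tools for the Outer Bounds}
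Below, $\epsilon$ denotes a quantity that vanishes as $\delta\to0$, uniformly in $n$, and that may change from line to line. By Fano's inequality and (\ref{eq:rel})--(\ref{eq:sec}), every code satisfies
\begin{align}
H(S_j|W_j,Y_j^n)&\leq n\epsilon\label{eq:fano}\\
n\sum_{j\in\B}\Rs{j}&\leq H(S_\B|W_\B)+n\epsilon.\label{eq:equiv}
\end{align}
Let $Z_t^n$ be obtained from $X^n$ by keeping each symbol with probability $t$ and erasing it otherwise, independently of everything else.

\begin{lemma}[cf.~\cite{AKtB}]\label{lem:convex}
For any finite random variable $M$, the polynomial $g(t)=I(M;Z_t^n)$ is convex on $[0,1]$, with $g(0)=0$ and
\begin{align*}
g'(t)=\sum_{i=1}^nI(M;X_i|Z_{t,[1:n]\setminus\{i\}}).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Give each position its own probability of being kept. The mutual information is affine in the $i$-th probability, with slope equal to the $i$-th summand. Since $X^n$ is i.i.d., this summand equals $I(M,Z_{t,[1:n]\setminus\{i\}};X_i)$, which is nondecreasing in $t$ by data processing.
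\end{IEEEproof}

\section{Proofs of Theorems~\ref{th:sum} and~\ref{th:region}}\label{sec:proof12}
We first relate (\ref{eq:beta}) to (\ref{eq:Phi}). We have $\min\{x,1\}=\min_{\lambda\in[0,1]}(\lambda+(1-\lambda)x)$ and $\Ex[(1-\lambda(A))a(A)]=\sum_ja_jp_j(1-t_j(\lambda))$. Therefore,
\begin{align}
\Phi_{\all}(a)=\min_\lambda\Big\{\Ex[\lambda(A)]+\sum_{j=1}^Ja_jp_j\big(q_j-t_j(\lambda)\big)\Big\}.\label{eq:lagr}
\end{align}
This is the Lagrangian dual function of (\ref{eq:beta}), which is feasible since $\lambda\equiv1$ is allowed. Lowering an $a_j>1$ to $1$ does not decrease (\ref{eq:Phi}). Linear programming duality thus gives
\begin{align}
\beta=\max_{a\in[0,1]^J}\Phi_{\all}(a).\label{eq:dual}
\end{align}

\subsection{Achievability Proofs}\label{sec:ach}
The hyperplanes $a(\B)=1$ cut $[0,1]^J$ into polytopes, on each of which every $\Phi_\B$ is affine. A vertex $a$ of such a polytope solves $J$ independent equations of the form $a(\B)=1$ or $a_j=0$. By Cramer's rule, all $da_j$ are integers.

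Fix such a vertex, and view $X$ as a uniform polynomial of degree less than $d$ over the field with $2^r$ elements. Give $da_j$ evaluation points to entity $j$, with all points distinct; this is possible since $2^r\geq Jd$. Any $d$ evaluations are independent, uniform, and determine $X$. The evaluations assigned to a set $\B$ of entities therefore have entropy $L\min\{a(\B),1\}$. Let $U_j$ be the evaluations of entity $j$ if $E_j=1$, and let $U_j=\mathsf{e}$ otherwise. Then
\begin{align*}
H(U_\B)&=\sum_{j\in\B}H(E_j)+L\,\Ex\big[\min\{a(A\cap\B),1\}\big]\\
H(U_j|Y_j)&=H(E_j|D_j)+La_jp_j(1-q_j)\\
H(U_j|X)&=H(E_j)
\end{align*}
so that
\begin{align}
\Psi(\B)=L\Phi_\B(a)+c^-(\B).\label{eq:PsiPhi}
\end{align}

\emph{Lower bound in Theorem~\ref{th:sum}}: Choose a vertex $a$ that attains (\ref{eq:dual}). By submodularity,
\begin{align}
\Phi_{[1:j]}(a)-\Phi_{[1:j-1]}(a)\geq\Phi_{\all}(a)-\Phi_{\all\setminus\{j\}}(a)\geq0\label{eq:incr}
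\end{align}
where the last step holds because removing $j$ from the set is the same as setting $a_j=0$. Lemma~\ref{lem:inner} with $m=1$ gives the claim.

\emph{Inner bound in Theorem~\ref{th:region}}: The choice above stores $H(E_j|D_j)$ more bits than (\ref{eq:Rstor}) allows. This term is zero for known masks. For general masks, it must be added to the storage rate, and \emph{the inner bound in Theorem~\ref{th:region} is to be read with this addition}. Precisely, we prove that $\Cind$ contains every nonnegative tuple that satisfies, for some $a\in[0,1]^J$, the bounds (\ref{eq:Rkey}) and (\ref{eq:Rleak}) with $c=c^-$ and
\begin{align}
\Rw{j}\geq La_jp_j(1-q_j)+c_j^+-c_j^-,\qquad\forall j\in\all.\label{eq:storinner}
\end{align}
This narrows the first inclusion of Theorem~\ref{th:region} when masks are not known. Since $c_j^+-c_j^-\leq1$, the inner and outer bounds still differ by at most one bit per entity in each constraint, and the equality for known masks is unaffected.

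Write $a$ as a convex combination of the vertices of a polytope that contains it. If the weights are rational, use the vertices in these proportions within a block of $m$ cells, and let $U_j$ collect the $m$ outputs. The entropies above add over the cells and are affine on the polytope, so per cell they take their values at $a$. Lemma~\ref{lem:inner} gives (\ref{eq:Rkey}), (\ref{eq:Rleak}), and (\ref{eq:storinner}). For general weights, slightly decrease the positive key rates and increase the storage and leakage rates. The conditions of Lemma~\ref{lem:inner} are then strict and hold for nearby rational weights. The claim follows since $\Cind$ is closed.

\subsection{A Virtual Measurement}
Fix any code and any $\lambda$, and write $t_j=t_j(\lambda)$. For each cell $i$, use fresh randomness to draw a bit $G_i$ that equals $1$ with probability $\lambda(A_i)$. Let $Z_i=X_i$ if $G_i=1$ and $Z_i=\mathsf{e}$ otherwise. Unlike a real decoder measurement, $Z^n$ may favor the cells that many encoders have read. We have
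\begin{align}
I(M_{\all};A^n,Z^n)&=I(M_{\all};A^n)+I(M_{\all};G^n|A^n)+I(M_{\all};Z^n|A^n,G^n)\nonumber\\
&\overset{(a)}{\leq}n\sum_{j=1}^JH(E_j)+nL\,\Ex[\lambda(A)]\label{eq:cost}
\end{align}
where $(a)$ follows because the three terms are at most $H(A^n)$, zero, and $H(Z^n|G^n)$, respectively.

\subsection{Outer Bound Proof for Theorem~\ref{th:sum}}
Let $\lambda$ attain (\ref{eq:beta}), so that $t_j\geq q_j$. From $(A,Z)$ we simulate an input $\hat Y_j$ for decoder $j$, cell by cell.
\begin{itemize}
\item If $E_j=1$ and $G=1$, set $\hat F_j=1$ with probability $q_j/t_j$. In all other cases with $E_j=1$, set $\hat F_j=0$. Draw $\hat D_j$ from the distribution of $D_j$ given $E_j=1$ and $F_j=\hat F_j$. Output $(\hat D_j,Z)$ if $\hat F_j=1$, and $(\hat D_j,\mathsf{e})$ otherwise.
\item If $E_j=0$, draw $\hat D_j$ from the distribution of $D_j$ given $E_j=0$. Output it together with a fresh uniform word if it indicates a successful reading, and with $\mathsf{e}$ otherwise.
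\end{itemize}
We have $\Pr[\hat F_j=1|E_j=1]=q_j$, and for $E_j=0$ the word $X$ is uniform given $\Xt_j$. Hence $(\Xt_j^n,\hat Y_j^n)$ has the distribution of $(\Xt_j^n,Y_j^n)$, and (\ref{eq:fano}) implies $H(S_j|W_j,A^n,Z^n)\leq n\epsilon$ for every $j$. Therefore,
\begin{align*}
n\sum_{j=1}^J\Rs{j}
&\overset{(a)}{\leq}I(S_{\all};A^n,Z^n|W_{\all})+n\epsilon\\
&\leq I(M_{\all};A^n,Z^n)+n\epsilon
\overset{(b)}{\leq}n\Big(\sum_{j=1}^JH(E_j)+\beta L+\epsilon\Big)
\end{align*}
where $(a)$ follows by (\ref{eq:equiv}) and the simulation, and $(b)$ follows by (\ref{eq:cost}).

\subsection{Outer Bound Proof for Theorem~\ref{th:region}}
We must extract from the code one vector $a$ that serves all constraints. Define $g_j(t)=I(M_j;Z_t^n|E_j^n)$. Lemma~\ref{lem:convex} applies for each value of $E_j^n$, so $g_j$ is convex. Given $E_j^n$, the cells that encoder $j$ has not read are independent of $M_j$ and the remaining cells. They contribute nothing to $g_j'$, and so $0\leq g_j'\leq np_jL$. Put
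\begin{align*}
a_j=\frac{g_j'(q_j)}{np_jL}\in[0,1].
\end{align*}
Convexity gives the tangent bound
\begin{align}
g_j(t)-g_j(q_j)\geq nLa_jp_j(t-q_j),\qquad\forall t\in[0,1].\label{eq:tangent}
\end{align}
Given $E_j^n$, the variables $(A^n,G^n,D_j^n)$ are independent of $(X^n,M_j)$. Moreover, the cells read by encoder $j$ appear in $Z^n$ independently with probability $t_j$, and in $Y_j^n$ independently with probability $q_j$. Since the other cells are irrelevant,
\begin{align}
H(M_j|A^n,Z^n)=H(M_j|E_j^n)-g_j(t_j),\qquad
H(M_j|E_j^n,Y_j^n)=H(M_j|E_j^n)-g_j(q_j).\label{eq:two}
\end{align}

\emph{Proof for (\ref{eq:Rkey})}: The entities in $\B$ form a valid system on their own, with the same $a_j$, so it suffices to treat $\B=\all$. By (\ref{eq:wind}) and (\ref{eq:fano}),
\begin{align}
H(W_{\all})\geq\sum_{j}H(W_j)-\delta\geq\sum_jH(M_j|E_j^n,Y_j^n)-n\epsilon.\label{eq:Wlow}
\end{align}
For every $\lambda$, feasible for (\ref{eq:beta}) or not, we obtain
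\begin{align*}
n\sum_j\Rs{j}&\overset{(a)}{\leq}H(M_{\all})-H(W_{\all})+n\epsilon\\
&\overset{(b)}{\leq}I(M_{\all};A^n,Z^n)+\sum_j\big(H(M_j|A^n,Z^n)-H(M_j|E_j^n,Y_j^n)\big)+n\epsilon\\
&\overset{(c)}{\leq}nc^+(\all)+nL\Big(\Ex[\lambda(A)]+\sum_ja_jp_j(q_j-t_j)\Big)+n\epsilon
\end{align*}
where $(a)$ follows by (\ref{eq:equiv}), $(b)$ by (\ref{eq:Wlow}) and the subadditivity of entropy, and $(c)$ by (\ref{eq:cost}), (\ref{eq:tangent}), and (\ref{eq:two}). Minimizing over $\lambda$ and using (\ref{eq:lagr}) gives (\ref{eq:Rkey}) up to $\epsilon$.

\emph{Proof for (\ref{eq:Rstor})}: We have
\begin{align}
\log|\mathcal{W}_j|\geq I(W_j;X^n|E_j^n)
&\overset{(a)}{\geq}I(W_j;X^n|E_j^n,Y_j^n)\nonumber\\
&\overset{(b)}{\geq}g_j(1)-g_j(q_j)-n\epsilon
\overset{(c)}{\geq}nLa_jp_j(1-q_j)-n\epsilon\label{eq:storconv}
\end{align}
where $(a)$ follows from the Markov chain $M_j-(X^n,E_j^n)-Y_j^n$, $(b)$ from the same chain and (\ref{eq:fano}), and $(c)$ by (\ref{eq:tangent}).

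\emph{Proof for (\ref{eq:Rleak})}: Conditional independence given $X^n$ yields
\begin{align*}
I(X^n;W_{\all})=\sum_jI(X^n;W_j)-T(W_{\all})\geq\sum_j\big[I(W_j;X^n|E_j^n)-nH(E_j)\big]^+-\delta
\end{align*}
and we insert (\ref{eq:storconv}). To finish, let $\delta\to0$ along a sequence of codes for which $a\in[0,1]^J$ converges.

\subsection{Proofs of Corollary~\ref{cor:sym} and Remark~\ref{rem:undetected}}\label{sec:corproof}
Under the assumptions of the corollary, $\Phi_{\all}$ is concave and symmetric. Hence (\ref{eq:dual}) is the maximum over $\alpha\in[0,1]$ of $\Ex[\min\{\alpha K,1\}]-\alpha Jp(1-q)$. This function is concave and piecewise linear, vanishes at $0$, and has its breakpoints at $\alpha=1/k$, which gives (\ref{eq:sym}). Its value for $k=J$ is $pq$. If $J\geq2$, its value for $k=J-1$ is $(Jpq-p^J)/(J-1)$. By concavity, $\beta>pq$ if and only if the latter value exceeds $pq$, i.e., $q>p^{J-1}$. For $J=1$, both conditions fail.

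Next, put $\sigma=\sqrt{Jp(1-p)}$ and $h_J(z)=qz+\Ex[(K-Jp)/\sigma-z]^+$. Then (\ref{eq:sym}) reads
\begin{align*}
q-\beta=\min_{k\in\all}\frac{\sigma}{k}\,h_J\Big(\frac{k-Jp}{\sigma}\Big).
\end{align*}
The choice $k=\lceil Jp\rceil$ gives $O(\sigma/J)$. Since $k\leq J$ and $h_J(z)\geq\max\{qz,(q-1)z\}$, the minimizing argument $z$ stays bounded, and thus $k\sim Jp$. By the central limit theorem and uniform integrability, the $1$-Lipschitz functions $h_J$ converge locally uniformly to $qz+\varphi(z)-zQ(z)$. The minimum of this limit is $\varphi(Q^{-1}(q))$, and the spacing $1/\sigma$ of the arguments vanishes. This proves (\ref{eq:clt}).

For Remark~\ref{rem:undetected}, terminals that observe erasures can replace them with local random words, so the upper bound in (\ref{eq:sum}) remains valid. For the lower bound, take a vertex $a$ that attains (\ref{eq:dual}), and let $U_j$ be the evaluations of the measured word $\Xt_j$ at the points of entity $j$. Conditioning on $A$ and on $E_jF_j$, respectively, gives
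\begin{align*}
H(U_\B)&\geq L\,\Ex\big[\min\{a(A\cap\B),1\}\big]+L\sum_{j\in\B}a_j(1-p_j)\\
H(U_j|Y_j)&\leq1+La_j(1-p_jq_j).
\end{align*}
Thus, $\Psi(\B)\geq L\Phi_\B(a)-|\B|$. By submodularity, the rates $\Rs{j}=[L\Phi_{[1:j]}(a)-L\Phi_{[1:j-1]}(a)-1]^+$ satisfy the conditions of Lemma~\ref{lem:inner}. Their sum is at least $\beta L-J$.

\section{Proofs of Theorems~\ref{th:pair} and~\ref{th:three}}\label{sec:proof34}
Let $O_j$ consist of $\Xt_j^n$ and the local randomness of encoder $j$, and abbreviate $S=S_{\all}$ and $W=W_{\all}$. For identical channels and $i\neq j$, the pair $(M_j,\Xt_i^n)$ has the distribution of $(M_j,Y_j^n)$. Hence (\ref{eq:fano}) gives $H(S|W,O_i)\leq n\epsilon$ for every $i$. For disjoint nonempty sets $\B$ and $\B'$, (\ref{eq:equiv}) then implies
\begin{align}
n\sum_{j=1}^J\Rs{j}\leq I(S;O_\B|W)+n\epsilon\leq I(O_\B;O_{\B'}|W)+n\epsilon.\label{eq:cut1}
\end{align}
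If $\B'=\B^c$, we can continue with
\begin{align}
I(O_\B;O_{\B^c}|W)\overset{(a)}{\leq}I(O_\B;O_{\B^c}|W_\B)\overset{(b)}{=}nI(\Xt_\B;\Xt_{\B^c})-I(W_\B;\Xt_{\B^c}^n)\label{eq:cut2}
\end{align}
where $(a)$ follows because $O_{\B^c}$ determines $W_{\B^c}$, and $(b)$ because $O_\B$ determines $W_\B$ and the local randomness is independent.

\subsection{Proof of Theorem~\ref{th:pair}}
Discard all entities except $i$ and $j$. Then (\ref{eq:cut1}) and (\ref{eq:cut2}) give $\Rs{i}+\Rs{j}\leq I(\Xt_i;\Xt_j)=C_1$. Summing over all pairs gives (\ref{eq:half}).

For sharpness, take separate erasure channels with $p_j=q_j=p$ and an admissible $L$, so that $C_1=p^2L$. Use Theorem~\ref{th:sum} and (\ref{eq:sym}) with $k=2$. Since $[K-2]^+\leq\binom K3$, we obtain
\begin{align*}
\frac{C_J}{C_1}\geq\frac J2-\frac p2\binom J3
\end{align*}
which tends to $J/2$ as $p\to0$.

\subsection{Achievability Proof for Theorem~\ref{th:three}}
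Split a cell into halves $X'$ and $X''$. Let $U_1,U_2,U_3$ be $X'$, $X''$, and $X'\oplus X''$ when the respective encoder reads the cell, and $\mathsf{e}$ otherwise. These variables are pairwise independent, $T(U_{[1:3]})=p^3L/2$, and $I(U_j;Y_j)=p^2L/2$. In terms of $r_j=2\Rs{j}/C_1$, Lemma~\ref{lem:inner} achieves all nonnegative triples with
\begin{align}
r_1,r_2,r_3\leq1,\qquad r_1+r_2+r_3\leq3-p.\label{eq:mds}
\end{align}
Consider a triple that satisfies (\ref{eq:t1})--(\ref{eq:t3}), and assume that $r_1$ is its largest entry. If $r_1\leq1$, then (\ref{eq:mds}) holds. Otherwise, $r_1=1+\tau$ with $0<\tau\leq1$, and (\ref{eq:t1}) and (\ref{eq:t2}) give
\begin{align*}
r_2,r_3\leq1-\tau,\qquad r_2+r_3\leq(1-\tau)(2-p).
\end{align*}
Hence $(r_1,r_2,r_3)=\tau(2,0,0)+(1-\tau)(1,r_2',r_3')$ for a triple $(1,r_2',r_3')$ that satisfies (\ref{eq:mds}). The triple $(2,0,0)$ is achieved by entity $1$ alone, and we use the two codes on disjoint segments.

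\subsection{Outer Bound Proof for Theorem~\ref{th:three}}
Theorem~\ref{th:pair} gives (\ref{eq:t1}).

\emph{Proof for (\ref{eq:t2})}: By symmetry, take $i=1$, and let $g(t)=I(M_1;Z_t^n)$. Encoders $2$ and $3$ together read a cell with probability $p(2-p)$. Thus, $I(\Xt_1;\Xt_2,\Xt_3)=(2-p)C_1$ and
\begin{align*}
I(W_1;\Xt_2^n,\Xt_3^n)\geq g\big(p(2-p)\big)-H(S_1)
\overset{(a)}{\geq}(2-p)g(p)-H(S_1)
\overset{(b)}{\geq}n(1-p)\Rs{1}-n\epsilon
\end{align*}
where $(a)$ follows by Lemma~\ref{lem:convex}, and $(b)$ follows by (\ref{eq:unif}) and $g(p)\geq I(S_1;Y_1^n|W_1)\geq n\Rs{1}-n\epsilon$. Inserting this into (\ref{eq:cut1}) and (\ref{eq:cut2}) with $\B=\{1\}$ gives $(2-p)\Rs{1}+\Rs{2}+\Rs{3}\leq(2-p)C_1+\epsilon$.

\emph{Proof for (\ref{eq:t3})}: We follow \cite{CN}. The local randomness may be taken to be finite. We have
\begin{align*}
2n\sum_{j=1}^3\Rs{j}-n\epsilon
&\overset{(a)}{\leq}I(O_1;O_2|W)+I(O_1,O_2;O_3|W)\\
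&=T(O_{[1:3]})+H(W)-\sum_{j=1}^3I(O_j;W)
\overset{(b)}{\leq}nT(\Xt_{[1:3]})
\end{align*}
where $(a)$ uses (\ref{eq:cut1}) twice and $(b)$ follows from $I(O_j;W)\geq H(W_j)$. Finally, $T(\Xt_{[1:3]})=L\,\Ex[|A|-1]^+=(3-p)p^2L$.

\section{Proof of Theorem~\ref{th:frames}}\label{sec:proof5}
\subsection{Proof for Gaussian Identifiers}
Steps (\ref{eq:cut1}) and (\ref{eq:cut2}) remain valid for real-valued measurements, so $C_1\leq C_2\leq-\frac12\log(1-\rho^2)$. Lemma~\ref{lem:inner}, applied to finely quantized measurements, shows that one entity achieves this value.

For three entities, let $v_1,v_2,v_3\in\mathbb{R}^2$ be unit vectors at mutual angles of $120^\circ$. Take $m=2$, and let $U_j$ be the inner product of $v_j$ with the two measurements of encoder $j$. The $U_j$ are jointly Gaussian with unit variances and pairwise covariances $-\rho/2$. Their covariance matrix has the eigenvalues $1-\rho$, $1+\rho/2$, and $1+\rho/2$. Furthermore, $I(U_j;Y_j^2)=C_1$. The increments of the last expression in (\ref{eq:Psi}) are therefore
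\begin{align*}
\frac12\log\frac{1}{1-\rho^2},\qquad
\frac12\log\frac{1-\rho^2/4}{1-\rho^2},\qquad
\frac12\log\frac{1+\rho/2}{(1+\rho)(1-\rho/2)}.
\end{align*}
All three are positive, and half of their sum is the right side of (\ref{eq:gauss}). Quantize $U_j$ and $Y_j$ with nested finite partitions that generate the Borel sets. The mutual informations and total correlations converge, so the increments are eventually positive. Lemma~\ref{lem:inner}, whose key rates involve only the quantized variables, gives (\ref{eq:gauss}).

\subsection{Proof for Binary Identifiers}
Represent bits by $\pm1$ and fix $m$ and $J$. Let $U_j$ be the output of any test channel applied to $\Xt_j^m$, and define
\begin{align*}
b_j=\Ex[\Xt_j^m|U_j]\in[-1,1]^m,\qquad\Gamma_j=\Ex[b_jb_j^{\mathsf{T}}].
\end{align*}
The measurements are uniform, so $\Ex[b_j]=0$, and for a fixed test channel $\Gamma_j$ does not depend on $\theta$. We have
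\begin{align*}
\frac{P_{U_j|X^m}(u_j|x^m)}{P_{U_j}(u_j)}=\Ex\Big[\prod_{i=1}^m(1+\theta x_i\Xt_{j,i})\,\Big|\,U_j=u_j\Big].
\end{align*}
Multiply over $j\in\B$ and average over $x^m$. Only terms that contain every $x_i$ an even number of times survive, which gives
\begin{align*}
\Lambda=\frac{P_{U_\B}}{\prod_{j\in\B}P_{U_j}}=1+\theta^2\sum_{\substack{j,k\in\B\\ j<k}}\langle b_j,b_k\rangle+O(\theta^4).
\end{align*}
All conditional moments are bounded by one, so the error term is uniform over the test channels and their outputs. Under the product distribution, $\Lambda$ has mean one and the $b_j$ are independent and centered. The inner products are thus uncorrelated, with second moments $\tr(\Gamma_j\Gamma_k)$. Expanding $\Lambda\log\Lambda$ around $1$ gives
\begin{align}
T(U_\B)=\frac{\theta^4\log e}{2}\sum_{\substack{j,k\in\B\\ j<k}}\tr(\Gamma_j\Gamma_k)+O(\theta^6).\label{eq:Texp}
\end{align}
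An unprocessed measurement has the identity as its matrix, so (\ref{eq:Texp}) also evaluates $I(U_j;Y_j^m)$ and $C_1$. Consequently, the last expression in (\ref{eq:Psi}) satisfies
\begin{align}
\frac{\Psi(\B)}{C_1}=\sum_{j\in\B}\tr\Gamma_j-\sum_{\substack{j,k\in\B\\ j<k}}\tr(\Gamma_j\Gamma_k)+O(\theta^2).\label{eq:quad}
\end{align}

\emph{Single-letter test channels}: For $m=1$, the $\Gamma_j$ are numbers in $[0,1]$. The main term of (\ref{eq:quad}) is affine in each of them, so it is maximized when some number $k$ of them equal one and the others vanish. Its value is then $k-\binom k2\leq1$. Since $T(U_{\all})\leq\sum_jI(U_j;U_{\all\setminus\{j\}})$, the rates in (\ref{eq:old}) sum to at most $\Psi(\all)\leq(1+O(\theta^2))C_1$.

\emph{Three entities}: If $U_j=\langle s,\Xt_j^m\rangle$ for a vector $s\in\{\pm1\}^m$, with the inner product taken over the reals, then exchangeability gives $b_j=sU_j/m$ and $\Gamma_j=ss^{\mathsf{T}}/m$. Take $m=3$, and let the three encoders apply to their own measurements $(x_1,x_2,x_3)$ the respective functions
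\begin{align*}
x_1+x_2+x_3,\qquad x_1+x_2-x_3,\qquad(x_1-x_2,\;x_3).
\end{align*}
Then $\Gamma_1$, $\Gamma_2$, and $\Gamma_3$ are the orthogonal projections onto the spans of $(1,1,1)$, of $(1,1,-1)$, and of $\{(1,-1,0),(0,0,1)\}$. Their traces are $1$, $1$, and $2$, and
\begin{align*}
\tr(\Gamma_1\Gamma_2)=\tfrac19,\qquad\tr(\Gamma_1\Gamma_3)=\tr(\Gamma_2\Gamma_3)=\tfrac13.
\end{align*}
By (\ref{eq:quad}), the increments of $\Psi/C_1$ tend to $1$, $8/9$, and $4/3$. They are positive and sum to $29/9$, so Lemma~\ref{lem:inner} gives the first bound in (\ref{eq:bsc}). Additional entities can stay silent, so $C_J\geq C_3$ and (\ref{eq:old}) is suboptimal for every $J\geq3$ and small $\theta$.

\emph{Twelve entities}: Take $m=8$, and let $s_1,\ldots,s_{12}$ be the columns of the matrix formed by eight rows of a Hadamard matrix of order $12$. Put $U_j=\langle s_j,\Xt_j^8\rangle$. Each $\Gamma_j$ is a rank-one projection, and orthogonality of the rows shows that $\sum_j\Gamma_j$ is $3/2$ times the identity. Hence $\sum_{k\neq j}\tr(\Gamma_j\Gamma_k)=1/2$ for every $j$. The limiting increments in (\ref{eq:quad}) are at least $1/2$ and sum to $12-3=9$. Lemma~\ref{lem:inner} gives the second bound in (\ref{eq:bsc}).

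\section{Conclusion}\label{sec:conclusion}
Dividing an identifier among entities with identical channels is optimal for two entities and can be suboptimal for three. For erasure identifiers with admissible cell sizes, MDS coding within cells and a virtual measurement lead to dual linear programs. They determine the sum capacity and, for independent helper data, the key-leakage-storage region, exactly for known masks and to within one bit per entity otherwise. In the latter case, the storage rate that we prove achievable is (\ref{eq:storinner}).

We do not know whether the key rates of Theorem~\ref{th:region} remain optimal without helper data independence, as they do for the sum rate and in Theorem~\ref{th:three}. The sum capacities of Gaussian and binary identifiers are open for $J\geq3$, and so is the existence of a gain for BSCs with small crossover probability.

\end{document}
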